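\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
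\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\area}{area}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf Large deviations for the extremal eigenvalues of non-Hermitian Gaussian matrices with bounded mean and Ginibre-comparable covariance
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{0.91\textwidth}\small
{\bf Abstract.} We determine the exponential rate of the upper tails of the spectral radius and the rightmost eigenvalue of a real or complex $n\times n$ Gaussian matrix. We assume only that its mean is bounded in norm and that its covariance lies between two positive multiples of the Ginibre covariance. The rate, which may depend on $n$, is a spherical integral minus a logarithmic potential. For independent rows we reduce it to a relative entropy problem. We solve this problem for the complex Ginibre matrix with an arbitrary bounded deformation, for the real eigenvalues of its real counterpart, and for the rightmost eigenvalue of a matrix with a variance profile and a real diagonal mean. In the last model we obtain a full large deviation principle, provided that the mean stays away from the spectral edge and that the edge and the rates converge.
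\end{minipage}
\end{center}

\bigskip

{\footnotesize
\noindent\textit{Keywords}: large deviations, spectral radius, rightmost eigenvalue, deformed Ginibre ensemble, variance profile\\
\textit{MSC number}: 60B20, 60F10\\
\textit{} \par}

\section{Introduction and main results}

Let $X=A+W$ be an $n\times n$ matrix over $\F=\R$ ($\beta=1$) or $\F=\C$ ($\beta=2$), where $A$ is deterministic and $W$ is centered Gaussian. We view spaces of matrices as real Euclidean spaces, with $\la M,M'\ra=\Re\Tr M^*M'$ and $|M|^2=\la M,M\ra$. Throughout we assume that, for a constant $K\geq1$ independent of $n$,
\begin{equation}\label{A}
\|A\|\le K,\qquad K^{-1}|M|^2\le \beta n\,\E\la M,W\ra^2\le K|M|^2\quad\text{for all }M\in\F^{n\times n}.
\end{equation}
The entries may be correlated, and $A$ need not be normal. The Ginibre ensemble is the case $A=0$, $K=1$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $X$, and put
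$$\phi(u):=u-\log u-1 .$$
Xu and Zeng proved the following large deviation principle (LDP), parts of which go back to \cite{CMV,Gar}.

\begin{theorem}[{\cite[Theorem 1.2]{XZ}}]\label{thm:XZ}
For the Ginibre ensemble, $\max_i|\sigma_i|$ and $\max_i\Re\sigma_i$ obey the LDP at speed $n$, with rate $\frac\beta2\phi(t^2)$ for $t\ge1$ and $+\infty$ for $t<1$. If $\beta=1$, the largest modulus of a non-real eigenvalue has twice this rate.
\end{theorem}

This theorem has since been extended in two directions. The first keeps an explicit eigenvalue density: Byun, Lee and Oh \cite{BLO} treat the elliptic ensembles and general exterior domains, and Ma and Meng \cite{MM} obtain precise asymptotics for radial determinantal Coulomb gases. The second keeps centered i.i.d.\ entries: Han \cite{Han} proves the Ginibre rate for the spectral radius for classes of sub-Gaussian laws, and bounds the lower tail at speed $n^2$ when the law has a bounded density. For lower tails of the solvable models at speed $n^2$ see \cite{HP,Strip}, and for conjectures on invariant ensembles see \cite{BP}.

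In stability problems of the type introduced by May \cite{May}, the mean need not be scalar and the variances need not be equal. The typical spectrum of such matrices has been studied in \cite{AEK,AK,BC}. Fyodorov \cite{Fyo} derived an exact formula of Kac--Rice type for deformed complex Ginibre matrices, and analysed rank one deformations. For Hermitian matrices, LDPs are known with a deformation \cite{McK}, a variance profile \cite{Hus,DGH} or a Kronecker structure \cite{GHR}. We know of no non-Hermitian counterpart for general deformations or variance profiles, and our purpose is to provide one.

\smallskip

We first define the rate function. Fix $k\ge1$ and let $\dd V$ be the uniform probability measure on $\mathcal V=\{V\in\F^{n\times k}:V^*V=n\}$. For $V\in\mathcal V$, let $\Gamma_V$ be the symmetric real-linear operator on $\F^{n\times k}$ with $\la Y,\Gamma_VY\ra=\beta\,\E\la Y,WV\ra^2$. By \eqref{A}, $K^{-1}\preceq\Gamma_V\preceq K$. For a positive definite operator $D$ write
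$$\varphi_D(Y):=(\det D)^{-1/2}\exp\big(-\tfrac\beta2\la Y,D^{-1}Y\ra\big).$$
For $T\in\F^{k\times k}$ with eigenvalues $z_1,\dots,z_k\in\C$, set
\begin{gather}
F_n(T):=-\frac1n\log\int_{\mathcal V}\varphi_{\Gamma_V}(AV-VT)\,\dd V-\frac{\beta k}{2},\qquad
L_n(z):=\frac1n\E\log|\det(X-z)|,\nonumber\\
I_n(T):=F_n(T)-\beta\sum_{j=1}^kL_n(z_j).\label{rate}
\end{gather}
Taking $k=1$ defines $I_n(z)$ for $z\in\F$. If $\beta=1$ and $z\notin\R$, let $I_n(z)$ be the infimum of $I_n(T)$ over all $T\in\R^{2\times2}$ with eigenvalues $z,\bar z$.

Call a set $\cT\subset\F^{k\times k}$ \emph{invariant} if it is closed under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation. For such a set, $\cN(\cT)$ is the number of $k$-dimensional subspaces of $\F^n$ that $X$ maps into themselves, with a matrix in $\cT$ with respect to an orthonormal basis.

\begin{theorem}[General mean and covariance]\label{thm:main}
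Assume \eqref{A}.

{\rm(i)} For every nonempty open set $U\subset\C$,
\begin{equation*}
\frac1n\log\P\big(\sigma_i\in U\text{ for some }i\big)=-\inf_{z\in U}I_n(z)+o(1).
\end{equation*}
The choices $U=\{|z|>t\}$ and $U=\{\Re z>t\}$ give the upper tails of $\max_i|\sigma_i|$ and $\max_i\Re\sigma_i$.

{\rm(ii)} For every fixed $k$ and every nonempty open invariant set $\cT\subset\F^{k\times k}$,
$$\frac1n\log\P\big(\cN(\cT)\ge1\big)=-\inf_{T\in\cT}I_n(T)+o(1).$$
Moreover $c|T|^2-C\le I_n(T)\le C(1+|T|^2)$, so both infima can be restricted to bounded sets independent of $n$.
\end{theorem}

Part (ii) covers joint deviations of any fixed number of eigenvalues.

\begin{remark}
For the elliptic ensemble with parameter $0\le\tau<1$, one has $\Gamma_VY=Y+\tau VY^*V/n$. The integrand in $F_n$ is then constant, and
$$F_n(T)=\frac\beta2\Big(\frac{|T|^2-\tau\,\Re\Tr T^2}{1-\tau^2}-k\Big)+O(n^{-1}).$$
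Recall that $|T|^2\ge\sum_j|z_j|^2$, with equality for normal $T$. Combined with the elliptic law, Theorem~\ref{thm:main} therefore returns the rates of \cite{BLO} for open sets and $\beta=1,2$. For $\tau=0$ it returns the upper tail rates in Theorem~\ref{thm:XZ}.
\end{remark}

Next we evaluate \eqref{rate} when the rows $w_i$ of $W$ are independent. Precisely, we assume
\begin{equation}\label{B}
w_i=g_iC_i^{1/2},\qquad C_i=C_i^*\in\F^{n\times n},\qquad K^{-1}\preceq C_i\preceq K,
\end{equation}
where $g_1,\dots,g_n$ are the rows of a Ginibre matrix. Write $\rho(\cdot)$ for the spectral radius. We call $z\in\C$ \emph{exterior} if $A-z$ is invertible and
$$\rho\big(S(z)\big)\le1,\qquad\text{where }S(z)_{ij}:=\E\big|\big(W(A-z)^{-1}\big)_{ij}\big|^2 .$$
Conditions of this kind describe the outside of the typical spectrum in \cite{AEK,AK,BC}.

A Gaussian random element $\xi$ of $\F^{n\times k}$, not necessarily centered, is \emph{admissible} if $\E\xi^*\xi=n$ and $\|\Cov\xi\|\le\sqrt n$. Let $\gamma_\xi$ be the centered Gaussian law with the same covariance as $W\xi$, where $\xi$ is independent of $W$. We write $H(y\,|\,\gamma)$ for the relative entropy of the law of $y$ with respect to $\gamma$.

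\begin{theorem}[Independent rows]\label{thm:rows}
Assume \eqref{A} and \eqref{B}. If all eigenvalues of $T\in\F^{k\times k}$ are exterior, then
\begin{equation*}
I_n(T)=\frac1n\inf_{\xi\ \mathrm{admissible}}H\big(A\xi-\xi T\,\big|\,\gamma_\xi\big)+o(1).
\end{equation*}
If $z\in\F$ is not exterior, then $I_n(z)=o(1)$. Both errors are uniform for $T$ and $z$ in bounded sets.
\end{theorem}

In two basic models the minimization can be carried out.

\begin{theorem}[Explicit rates]\label{thm:explicit}
Assume \eqref{A}. The errors in {\rm(i)} and {\rm(ii)} are uniform for $z$ in bounded sets.

{\rm(i)} Let $W$ be a Ginibre matrix, and let $\alpha_1\le\dots\le\alpha_n$ be the singular values of $A-z$. For $z\in\F$ we have $I_n(z)=\frac\beta2J_n(z)+o(1)$, where
\begin{equation}\label{J}
J_n(z):=\sup_{0\le x<\alpha_1^2}\Big\{x+\frac1n\sum_{j=1}^n\log\Big(1-\frac{x}{\alpha_j^2}\Big)\Big\},
\end{equation}
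and $J_n(z):=0$ if $\alpha_1=0$.

{\rm(ii)} Let $A=\diag(a_i)$ and $W_{ij}=\sqrt{s_{ij}}\,g_{ij}$, with i.i.d.\ standard Gaussians $g_{ij}$ in $\F$ and $K^{-1}\le ns_{ij}\le K$. Put $S=(s_{ij})$. For $z\in\F$ we have $I_n(z)=\frac\beta2\Phi_n(z)+o(1)$, where
\begin{equation}\label{Phi}
\Phi_n(z):=\min\Big\{\frac1n\sum_{i=1}^n\phi(u_i):\ u\in[1,\infty)^n,\ \ \rho\Big(\diag\Big(\frac{u_i}{|z-a_i|^2}\Big)S\Big)\ge1\Big\},
\end{equation}
and $\Phi_n(a_i):=0$. If $\beta=1$ and $z\notin\R$, then $I_n(z)\ge\frac12\Phi_n(z)-o(1)$.

{\rm(iii)} In the setting of {\rm(ii)}, let the $a_i$ be real. For every $t>a_*:=\limsup_n\max_ia_i$,
\begin{equation}\label{tail}
\frac1n\log\P\Big(\max_i\Re\sigma_i>t\Big)=-\frac\beta2\Phi_n(t)+o(1).
\end{equation}
The same holds for the largest real eigenvalue if $\beta=1$, and for $\max_i|\sigma_i|$ if $A=0$.
\end{theorem}

Finally, we complete \eqref{tail} to a full LDP.

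\begin{theorem}[Full LDP]\label{thm:full}
In the setting of Theorem~\ref{thm:explicit}{\rm(iii)}, let $t_n>\max_ia_i$ be the solution of $\rho\big(\diag((t_n-a_i)^{-2})S\big)=1$. Suppose that $t_n\to t_*>a_*$, and that $\Phi_n(t)\to\Phi(t)$ for every $t>t_*$. Put $\Phi(t_*)=0$ and $\Phi(t)=+\infty$ for $t<t_*$. Then $\max_i\Re\sigma_i$ satisfies the LDP with speed $n$ and good rate function $\frac\beta2\Phi$. If $A=0$, so does $\max_i|\sigma_i|$.
\end{theorem}

If $A=0$, then $t_n=\sqrt{\rho(S)}$ and the condition $t_*>a_*$ is automatic. If also $s_{ij}=1/n$, then $\Phi_n(t)=\phi(t^2)$ for $t\geq1$, which is the first assertion of Theorem~\ref{thm:XZ}. By invariance of the Ginibre ensemble, \eqref{tail} and Theorem~\ref{thm:full} also apply to a Ginibre matrix plus a Hermitian $A\in\F^{n\times n}$, with $\Phi_n=J_n$.

\begin{remark}\label{rem:ex}
The rate is not determined by the limiting spectrum. Both examples below obey the circular law and have $t_*=1$. In both, $\Phi(t)=\phi(t^2)$ for $1\le t\le t_c$, and $\Phi(t)<\phi(t^2)$ for $t>t_c$.

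(a) Let $W$ be Ginibre and $A=\diag(\theta,0,\dots,0)$ with $0<\theta<1$. Then
$$t_c=\frac{1+\theta^2}{2\theta},\qquad \Phi(t)=(t-\theta)^2+\log\frac{\theta(2t-\theta)}{t^2}\quad(t\ge t_c).$$

(b) Let $A=0$ and $0<\kappa<1$. Split the indices into two equal groups, with $ns_{ij}=1+\kappa$ within a group and $ns_{ij}=1-\kappa$ across. Then
$$t_c^2=\frac{1+\kappa}{2\kappa},\qquad \Phi(t)=\frac{t^2}{1+\kappa}-\frac12-\frac12\log\frac{(1+\kappa)t^2}{2\kappa}\quad(t\ge t_c).$$
\end{remark}

We do not treat degenerate covariances, such as those of band matrices, or the lower tail in the presence of outliers. For $\beta=1$, Theorem~\ref{thm:rows} makes no assertion about non-real points that are not exterior.

As in \cite{XZ}, the proofs start from the fact that a count of polynomial size is positive with probability equal to its mean, up to a polynomial factor. We compute the mean by the partial Schur decomposition, following \cite{EKS,Ede}; compare \cite{Fyo}. The resulting determinant is handled by concentration, in the spirit of \cite{BBM}. To evaluate $F_n$ we use a mean-field argument of the kind developed in \cite{CD,Eld}, based on a covering lemma from quantum learning theory \cite{Aar}. The same argument evaluates $L_n$, and comparing the two variational problems produces the notion of an exterior point.

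\medskip

{\it Conventions and notations:} $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. Scalars are identified with multiples of the identity. Covariances, and the traces, determinants and adjoints of operators acting on $\F^{n\times k}$, are taken over $\R$. The constants $c,C>0$, and those in $O(\cdot)$, may depend on $K$, on $k$ and on a bound for $|T|$ or $|z|$. We take $n$ large.

\section{Proof of Theorem \ref{thm:main}}

The theorem is a consequence of the following first moment estimate.

\begin{proposition}\label{prop:count}
For every bounded invariant Borel set $\cT\subset\F^{k\times k}$,
$$\E\,\cN(\cT)=\int_{\cT}\exp\big(-nI_n(T)+O(n^{3/4})\big)\,\dd T .$$
\end{proposition}

\subsection{Estimates for determinants}

By \eqref{A} and the usual net argument,
\begin{equation}\label{norm}
\P(\|X\|\ge R)\le e^{-cR^2n}\qquad(R\ge C).
\end{equation}
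For a square matrix $Y$ of size at most $n$, let $\lambda_1(Y)\le\lambda_2(Y)\le\cdots$ be its singular values, and put
$$\ell_\eta(Y):=\tfrac12\log\det(Y^*Y+\eta^2).$$
Thus $\ell_0=\log|\det|$. For $\eta>0$ the gradient $Y(Y^*Y+\eta^2)^{-1}$ has operator norm at most $1/\eta$, so $\ell_\eta$ is $\sqrt n/\eta$-Lipschitz for $|\cdot|$. If $Y$ is Gaussian with covariance at most $K/n$, Gaussian concentration gives
\begin{equation}\label{conc}
0\le\log\E\, e^{a(\ell_\eta(Y)-\E\ell_\eta(Y))}\le Ca^2/\eta^2\qquad(a\in\R).
\end{equation}
The next lemma removes the regularization. Its arguments are standard; see \cite{Ngu,TV}.

\begin{lemma}\label{lem:sv}
Let $m\le n$ and $Y=M+bG$. Here $b>0$, the $m\times m$ matrix $G$ has i.i.d.\ real $N(0,1/n)$ entries, and $M$ is an independent complex random matrix. For $1\le l\le m$, $\epsilon>0$ and $0<\eta\le1$,
\begin{gather}
\P\big(\lambda_l(Y)\le\epsilon\big)\le(Cn^2\epsilon)^{l^2},\label{crowd}\\
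0\le\E\big[\ell_\eta(Y)-\ell_0(Y)\big]\le C(\eta n+\log n),\label{reg}
\end{gather}
where $C$ depends only on $b$.
\end{lemma}

\begin{proof}
Condition on $M$. Let $g$ be a row of $G$, and let $\mathcal H\subset\C^m$ be a complex affine subspace of codimension $d$. If $\Pi$ is the orthogonal projection onto its normal space, then $\Re\Pi=(\Pi+\bar\Pi)/2\succeq\Pi/2$ has at least $d$ eigenvalues that are $\ge1/2$. Anderson's inequality therefore gives
\begin{equation}\label{dist}
\P\big(\dist(bg,\mathcal H)\le r\big)\le\P\big(b^2\chi_d^2\le2nr^2\big)\le(C\sqrt n\,r)^d .
\end{equation}

If $\lambda_l(Y)\le\epsilon$, there is an $l$-dimensional space of row vectors $u$ with $|uY|\le\epsilon|u|$. Choose an $l\times l$ minor of maximal modulus in a basis of this space. By Cramer's rule we obtain a set $\mathcal I$ of $l$ indices and a basis which restricts to the standard basis on $\mathcal I$ and has all entries bounded by $1$. Hence each row of $Y$ indexed by $\mathcal I$ is within $\sqrt n\epsilon$ of the span of the rows outside $\mathcal I$. Given those rows, the $l$ events are independent. By \eqref{dist} and a union bound over $\mathcal I$, the probability is at most $n^l(Cn\epsilon)^{l^2}$. This proves \eqref{crowd}.

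For $2\le j\le m/2$, let $Y'$ be $Y$ with $j$ rows deleted. Let $d_i$ be the distance from the $i$th row of $Y'$ to the span of its other rows. The negative second moment identity states that $\sum_l\lambda_l(Y')^{-2}=\sum_id_i^{-2}$. By \eqref{dist} with $d=j+1$, this sum has mean at most $Cn^2/j$. Interlacing gives $\lambda_l(Y')\le\lambda_{2j}(Y)$ for $l\le j$. Thus $\E\lambda_l(Y)^{-2}\le Cn^2/l^2$ for $l\ge4$, and by Jensen's inequality
$$\sum_{l\ge4}\E\log\big(1+\eta^2\lambda_l(Y)^{-2}\big)\le\sum_{l\ge1}\log\big(1+C\eta^2n^2/l^2\big)\le C\eta n .$$
The terms with $l\le3$ are $O(\log n)$ by \eqref{crowd}. This proves \eqref{reg}.
\end{proof}

A Gaussian matrix over $\F$ with covariance at least $1/(\beta Kn)$ has the form required in the lemma, with $b=(\beta K)^{-1/2}$. Its shifts by $z\in\C$ have this form too. The function $z\mapsto\frac1n\ell_\eta(X-z)$ is $1/\eta$-Lipschitz. Using \eqref{norm}, and \eqref{reg} with $\eta=1$ and with $\eta=|z-z'|^{1/2}$, we get
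\begin{equation}\label{Lreg}
-C\le L_n(z)\le\log(C+|z|),\qquad |L_n(z)-L_n(z')|\le C|z-z'|^{1/2}+\frac{C\log n}{n}
\end{equation}
for $|z-z'|\le1$, with $C$ depending only on $K$.

\subsection{Counting invariant subspaces}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Consider the manifold of pairs $(X,E)$, where $E$ is a $k$-dimensional subspace and $XE\subset E$. In an orthonormal basis adapted to a given subspace, it is locally parametrized by
$$X=e^{\Omega}\begin{pmatrix}T&Y\\0&X'\end{pmatrix}e^{-\Omega},\qquad\Omega=\begin{pmatrix}0&-Z^*\\Z&0\end{pmatrix},\qquad E=e^\Omega(\F^k\oplus0).$$
At $Z=0$, the differential of the lower left block of $X$ is $Z\mapsto ZT-X'Z$. So the projection $(X,E)\mapsto X$ has Jacobian $\prod_j|\det(X'-z_j)|^\beta$, where the $z_j$ are the eigenvalues of $T$.

Let $\omega_d$ be the area of the unit sphere of $\R^d$. For the metric $|Z|^2$, the Grassmannian has volume
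$$\prod_{j=0}^{k-1}\frac{\omega_{\beta(n-j)}}{\omega_{\beta(k-j)}}=\Big(\frac{2\pi e}{\beta n}\Big)^{\beta nk/2}e^{O(\log n)} .$$
For $V\in\mathcal V$, the density of $XV/\sqrt n$ at $VT/\sqrt n$ is $(\beta n/2\pi)^{\beta nk/2}\varphi_{\Gamma_V}(AV-VT)$. The area formula now gives
\begin{equation}\label{KR}
\E\,\cN(\cT)=e^{\beta nk/2+O(\log n)}\int_\cT\int_{\mathcal V}\varphi_{\Gamma_V}(AV-VT)\;\E\prod_{j=1}^k|\det(X'-z_j)|^\beta\,\dd V\,\dd T .
\end{equation}
Here $\widetilde X$ has the law of $X$ conditioned on $XV=VT$, and $X'$ is its compression to the orthogonal complement of the columns of $V$.

By Gaussian regression we may take $\widetilde X=X+\mathcal R(VT-XV)$, with $\mathcal R=\Cov(W,WV)\Cov(WV)^{-1}$. From \eqref{A} we have $\|\mathcal R\|\le K^2/\sqrt n$, and hence $\E|\widetilde X-X|\le C$. The matrices $\widetilde X-z_j$ and $0\oplus(X'-z_j)$ differ by a matrix of rank at most $k$ and norm at most $\|\widetilde X-z_j\|$. With $\eta=n^{-1/4}$, the Lipschitz bound and \eqref{reg} give
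$$\E\ell_\eta(X'-z_j)=\E\ell_\eta(X-z_j)+O(\sqrt n/\eta+\log n)=nL_n(z_j)+O(n^{3/4}).$$

The inverse covariance of $\widetilde X$, on its affine support, is a compression of the inverse covariance of $X$. So the covariance of $X'$ lies between $1/(\beta Kn)$ and $K/(\beta n)$, and both \eqref{conc} and \eqref{reg} apply to $X'-z_j$. We conclude that
$$\E\prod_j|\det(X'-z_j)|^\beta=\exp\Big(\beta n\sum_jL_n(z_j)+O(n^{3/4})\Big).$$
Indeed, the lower bound follows from Jensen's inequality and \eqref{reg}. The upper bound follows from $\ell_0\le\ell_\eta$, H\"older's inequality and \eqref{conc}. Substituting into \eqref{KR} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $K^{-1}\preceq\Gamma_V\preceq K$, $|VT|=\sqrt n|T|$ and $|AV|\le K\sqrt{nk}$. Hence $c|T|^2-C\le F_n(T)\le C(1+|T|^2)$, and the $F_n$ are uniformly Lipschitz on bounded sets. Together with \eqref{Lreg}, this gives the stated bounds on $I_n$. It also shows that every subsequence has a further subsequence along which $I_n$ converges locally uniformly to a continuous function $I$. It suffices to prove (ii) along such a subsequence.

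Almost surely $X$ has simple spectrum, so $\cN(\cT)\le\binom nk$. With $\cT_R=\cT\cap\{\|T\|<R\}$ we obtain
$$n^{-k}\,\E\,\cN(\cT_R)\le\P(\cN(\cT)\ge1)\le\E\,\cN(\cT_R)+\P(\|X\|\ge R).$$
Since $\cT_R$ is open and bounded, Proposition~\ref{prop:count} gives $\frac1n\log\E\,\cN(\cT_R)\to-\inf_{\cT_R}I$. For large $R$ this limit equals $-\lim_n\inf_\cT I_n$, and $\P(\|X\|\ge R)$ is negligible by \eqref{norm}. This proves (ii).

For $\beta=2$, part (i) is the case $k=1$. For $\beta=1$, the event in (i) is the union of $\{\cN(U\cap\R)\ge1\}$ and $\{\cN(\cT)\ge1\}$, where $\cT$ is the open set of real $2\times2$ matrices with a non-real eigenvalue in $U$. So (i) follows from (ii).
\end{proof}

\section{Proofs of Theorems \ref{thm:rows}, \ref{thm:explicit} and \ref{thm:full}}

\subsection{Proof of Theorem \ref{thm:rows}}

Let $N=\beta nk$ be the real dimension of $\F^{n\times k}$. We normalize Lebesgue measure $\dd x$ on this space so that each $\varphi_D$ is a probability density, and write $h$ for the corresponding differential entropy. For a random element $\xi$, define $\Sigma_\xi$ by $\la y,\Sigma_\xi y\ra=\beta\,\E\la y,\xi\ra^2$, and put $Q_\xi=\E\xi^*\xi/n$. Then
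\begin{equation}\label{maxent}
h(\xi)\le\tfrac12(\log\det\Sigma_\xi+N),
\end{equation}
with equality for centered Gaussians.

Let $\cS$ be the positivity preserving linear map with $\cS(\Sigma_\xi)=\Sigma_{W\xi}$ for $\xi$ independent of $W$. By \eqref{B}, the operator $\cS(\Sigma_\xi)$ multiplies the $i$th row on the right by the $k\times k$ matrix
\begin{equation}\label{block}
\tfrac1n\E\,\xi^*C_i\xi,\qquad\text{and}\qquad K^{-1}Q_\xi\preceq\tfrac1n\E\,\xi^*C_i\xi\preceq KQ_\xi .
\end{equation}

Put $\cB x=Ax-xT$. Let $\eta\in[0,1]$, and let $\Delta$ be a diagonal $n\times n$ matrix with entries in $[K^{-1},K]$, acting by left multiplication. Set $D_\xi=\eta\Delta+\cS(\Sigma_\xi)$ and
$$\Psi_\eta(\xi):=-\E\log\varphi_{D_\xi}(\cB\xi)+\frac{\beta\eta}2\E|\xi|^2=\frac12\Big(\log\det D_\xi+\Tr D_\xi^{-1}\cB\Sigma_\xi\cB^*+\eta\Tr\Sigma_\xi\Big).$$
We write $\psi_\eta(x)$ for the value of $\Psi_\eta$ at the constant $\xi=x$, and put $\cF(\xi):=\frac1n(\Psi_0(\xi)-h(\xi))$. If $\cB$ is invertible, then $h(\cB\xi)=h(\xi)+\log|\det\cB|$, so
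\begin{equation}\label{KL}
n\cF(\xi)=H(\cB\xi\,|\,\gamma_\xi)+\log|\det\cB|,\qquad\log|\det\cB|=\beta\sum_j\log|\det(A-z_j)| .
\end{equation}
Theorem~\ref{thm:rows} is therefore immediate from the next two propositions.

\begin{proposition}\label{prop:F}
$F_n(T)=\inf\{\cF(\xi):\xi\text{ admissible}\}+O(n^{-1/5})$.
\end{proposition}

\begin{proposition}\label{prop:L}
The following holds uniformly for $z$ in bounded sets. If $z\in\C$ is exterior, then $L_n(z)=\frac1n\log|\det(A-z)|+o(1)$. If $z\in\F$ is not exterior, then $F_n(z)=\beta L_n(z)+o(1)$.
\end{proposition}

No regularity in $i$ is assumed of the matrices $C_i$. The following known lemma makes up for this. We include its proof, which is the matrix multiplicative weights argument; see \cite{Aar}.

\begin{lemma}\label{lem:cover}
Let $M_1,\dots,M_m$ be real symmetric $N\times N$ matrices of norm at most $1$, and let $0<\epsilon\le1$. The unit sphere of $\R^N$ has a Borel partition into at most $(2m+1)^{4\epsilon^{-2}\log N}$ cells, on each of which every $\la x,M_jx\ra$ varies by at most $2\epsilon$.
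\end{lemma}

\begin{proof}
Given a unit vector $x$, start from $\Theta=0$ and write $\varrho=e^\Theta/\Tr e^\Theta$. As long as some $M\in\{\pm M_j\}$ satisfies $\la x,Mx\ra>\Tr M\varrho+\epsilon$, take the first such $M$ and add $\epsilon M/2$ to $\Theta$. By the Golden--Thompson inequality, one step increases $\log\Tr e^\Theta$ by at most $\frac\epsilon2\Tr M\varrho+\frac{\epsilon^2}4$. So the quantity $\log\Tr e^\Theta-\la x,\Theta x\ra$ drops by at least $\epsilon^2/4$. It is nonnegative and starts at $\log N$, so there are at most $4\epsilon^{-2}\log N$ steps. At the end, $|\la x,M_jx\ra-\Tr M_j\varrho|\le\epsilon$ for all $j$. Group the vectors $x$ by their sequence of choices.
\end{proof}

\begin{lemma}\label{lem:mf}
Consider one of two cases:
\begin{itemize}
\item[(1)] $\eta=0$ and $\cQ=\{Q=Q^*:\|Q-1\|\le n^{-1/5}\}$;
\item[(2)] $\eta>0$ and $R>1$ are fixed, and $\cQ=\{Q:0\preceq Q\preceq R\}$.
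\end{itemize}
Let $\mathcal Z=\int_{\{Q_x\in\cQ\}}e^{-\psi_\eta(x)}\dd x$. In case {\rm(2)}, the constants below may depend on $\eta$ and $R$.

{\rm(a)} There is a Gaussian $\xi$ with $Q_\xi\in\cQ$ and $\|\Cov\xi\|\le n^{1/4}$ such that $\log\mathcal Z\le h(\xi)-\Psi_\eta(\xi)+Cn^{3/4}$.

{\rm(b)} Let $\xi$ be Gaussian with $\|\Cov\xi\|\le\sqrt n$. Suppose $Q_\xi=1$ in case {\rm(1)}, and $Q_\xi\preceq R-1$ in case {\rm(2)}. Then $\log\mathcal Z\ge h(\xi)-\Psi_\eta(\xi)-Cn^{4/5}$.
\end{lemma}

\begin{proof}
On the domain of integration we have $c\preceq D_x\preceq C$ and $|x|^2+|\cB x|^2\le Cn$. If $D_x$ is replaced in the formula for $\psi_\eta(x)$ by an operator $D\succeq c$, the value therefore changes by $O(n\|D-D_x\|)$.

(a) By \eqref{block}, $D_x$ is determined by $O(n)$ real quadratic forms in $x/\sqrt n$, each of bounded norm. Apply Lemma~\ref{lem:cover} to $x/|x|$ with $\epsilon=n^{-1/4}$, and cut the range of $|x|^2/n$ into intervals of length $\epsilon$. This splits the domain into at most $\exp(C\sqrt n\log^2n)$ cells, on each of which $D_x$ varies by $O(\epsilon)$ in norm. Let $\mathcal C$ be a cell with the largest integral.

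Since $\mathcal C$ is bounded, the function
$$\Xi(\theta)=\log\int_{\mathcal C}e^{-\psi_\eta(x)+\la\theta,x\ra}\dd x-\tfrac12n^{1/4}|\theta|^2$$
attains its maximum at some $\theta$. Let $\zeta$ have density proportional to $e^{-\psi_\eta(x)+\la\theta,x\ra}$ on $\mathcal C$. The first and second order conditions read $\E\zeta=n^{1/4}\theta$ and $\Cov\zeta\preceq n^{1/4}$. Moreover
$$\Xi(0)\le\Xi(\theta)=h(\zeta)-\E\,\psi_\eta(\zeta)+\frac{|\E\zeta|^2}{2n^{1/4}}\le h(\zeta)-\Psi_\eta(\zeta)+Cn^{3/4},$$
because $\|D_x-D_\zeta\|\le C\epsilon$ on $\mathcal C$. Also $Q_\zeta\in\cQ$ by convexity. Let $\xi$ be the Gaussian with the mean and covariance of $\zeta$. It has the same $\Psi_\eta$ and $Q$, and at least the same entropy.

(b) We may assume that $\xi$ has a density $p$. Let $q$ be a quadratic form of bounded norm. Write $q(x)=|M_1x|^2-|M_2x|^2$ and apply Gaussian concentration to $|M_1\xi|$ and $|M_2\xi|$. For every fixed $a>0$ this gives
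$$\P\big(|q(\xi)-\E q(\xi)|>an^{4/5}\big)\le C\exp(-c_an^{1/10}).$$
Also $-\log p(\xi)-h(\xi)$ has the law of $(\chi_N^2-N)/2$. By a union bound, with probability at least $1/2$ the value $x$ of $\xi$ satisfies
\begin{gather*}
\|Q_x-Q_\xi\|\le n^{-1/5},\qquad\|D_x-D_\xi\|\le n^{-1/5},\qquad p(x)\le e^{-h(\xi)+n^{4/5}},\\
\la\cB x,D_\xi^{-1}\cB x\ra\le\E\la\cB\xi,D_\xi^{-1}\cB\xi\ra+n^{4/5}.
\end{gather*}
The set of such $x$ lies in the domain of integration and has volume at least $\frac12e^{h(\xi)-n^{4/5}}$. On this set $\psi_\eta(x)\le\Psi_\eta(\xi)+Cn^{4/5}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:F}]
Take case (1) of Lemma~\ref{lem:mf} and write $x=VQ_x^{1/2}$. Under normalized Lebesgue measure on $\{Q_x\in\cQ\}$, the frame $V$ is uniform on $\mathcal V$. Also $\psi_0(x)=\psi_0(V)+O(n^{4/5})$, and $e^{-\psi_0(V)}=\varphi_{\Gamma_V}(\cB V)$.

The density $\varphi_1$ gives this domain mass $1-o(1)$ and equals $e^{-N/2+O(n^{4/5})}$ on it. So the domain has volume $e^{N/2+O(n^{4/5})}$, and $\log\mathcal Z=-nF_n(T)+O(n^{4/5})$.

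Part (b) of the lemma now gives the upper bound on $F_n(T)$. For the lower bound, take $\xi$ from part (a). Then $\xi Q_\xi^{-1/2}$ is admissible, and this normalization changes $h$ and $\Psi_0$ by $O(n^{4/5})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L}]
If $z\in\F$, take $k=1$ and $T=z$. If $\beta=1$ and $z\notin\R$, take $k=2$, identify $\R^{n\times2}$ with $\C^n$, and let $T$ be the real matrix of multiplication by $z$. In either case $\cB$ is $A-z$, and $\mathcal Yx:=Xx-xT$ is $X-z$, viewed as real-linear operators. For $\Sigma,D\succ0$ put
\begin{gather*}
f(\Sigma,D):=\frac1{2n}\Big(\log\det D-\log\det\Sigma+\Tr D^{-1}\cB\Sigma\cB^*-N\Big),\\
\Lambda(\eta,\Delta):=\inf\Big\{f(\Sigma,D)+\frac\eta{2n}\Tr\Sigma:\ \Sigma\succ0,\ D\succeq\eta\Delta+\cS(\Sigma)\Big\}.
\end{gather*}
Write $\Lambda_0$ for the value at $\eta=0$. Then $\Lambda(\eta,\Delta)\ge\Lambda_0$.

\smallskip
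\emph{Step 1: minimizers.} For $\eta>0$ the infimum is attained. Indeed $D\succeq\eta/K$, and $\log\det D+\eta\Tr\Sigma-\log\det\Sigma$ is coercive. For $\eta=0$ and $k=1$ it is attained as well: by homogeneity we may impose $\Tr\Sigma=N$, and then $D\succeq K^{-1}$ by \eqref{block}.

At a minimizer, write $D=\eta\Delta+\cS(\Sigma)+P$ with $P\succeq0$, and put $\Theta=D^{-1}-D^{-1}\cB\Sigma\cB^*D^{-1}$. Varying $P$ and $\Sigma$ gives
\begin{equation}\label{KKT}
\Theta\succeq0,\qquad\Tr\Theta P=0,\qquad\Sigma^{-1}=\cB^*D^{-1}\cB+\eta+\cS^*(\Theta).
\end{equation}
Suppose that $\eta+\cS^*(\Theta)\succ0$. Then $\|D^{-1/2}\cB\Sigma^{1/2}\|<1$, so $\Theta\succ0$ and $P=0$. In particular, for $\eta>0$ every minimizer satisfies
\begin{equation}\label{active}
D=\eta\Delta+\cS(\Sigma),\qquad\Sigma\preceq\eta^{-1}.
\end{equation}

\smallskip
\emph{Step 2: the potential.} We claim that for fixed $0<\eta\le K^{-1/2}$,
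\begin{equation}\label{LambdaL}
\Lambda(\eta,\Delta)=\tfrac NnL_n(z)+O(\eta)+o(1),
\end{equation}
uniformly in $\Delta$ and bounded $z$. Gaussian convolution gives $\E\varphi_{\eta\Delta}(\mathcal Yx)=\varphi_{D_x}(\cB x)$. Therefore
$$\int e^{-\psi_\eta(x)}\dd x=\E\int e^{-\beta\eta|x|^2/2}\varphi_{\eta\Delta}(\mathcal Yx)\,\dd x=\E\det(\mathcal Y\mathcal Y^*+\eta^2\Delta)^{-1/2}.$$
The right side lies between the two values of $\E\exp(-\frac Nn\ell_{\eta'}(X-z))$ with $\eta'=\eta K^{\pm1/2}$. By \eqref{conc} and \eqref{reg}, it equals $\exp(-NL_n(z)+O(\eta n)+o(n))$.

Since $e^{-\psi_\eta(x)}\le(K/\eta)^{N/2}e^{-\beta\eta|x|^2/2}$, the region $\|Q_x\|>R$ is negligible for $R=R(\eta)$ large. So case (2) of Lemma~\ref{lem:mf} applies. Part (a) and \eqref{maxent} give $-\frac1n\log\mathcal Z\ge\Lambda(\eta,\Delta)-o(1)$. For the reverse inequality, apply part (b) to the centered Gaussian with $\Sigma_\xi=\Sigma$, where $(\Sigma,D)$ is a minimizer, and use \eqref{active}. This proves \eqref{LambdaL}.

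We also note that
\begin{equation}\label{compare}
\Lambda(\eta,\Delta)\le f(\Sigma,D)+C\eta\qquad\text{whenever }\Tr\Sigma=N\text{ and }D\succeq\cS(\Sigma)\succeq K^{-1},
\end{equation}
because the pair $(\Sigma,(1+K^2\eta)D)$ is then feasible.

\smallskip
\emph{Step 3: exterior points.} Let $d>0$ be the Perron vector of $S(z)$. Let $\xi$ be the centered Gaussian with $\Sigma_{\cB\xi}=\diag(d)$, and scale $d$ so that $\Tr\Sigma_\xi=N$. When $\xi$ takes values in $\C^n$, its law is invariant under multiplication by phases. In all cases, therefore, $Q_\xi=1$ and
$$K^{-1}\preceq\cS(\Sigma_\xi)=\diag(S(z)d)\preceq\diag(d)=\cB\Sigma_\xi\cB^* .$$
We have $f(\Sigma,D)\ge\frac1n\log|\det\cB|$ for every pair, with equality if $D=\cB\Sigma\cB^*$. By \eqref{compare}, $\Lambda(\eta,1)=\frac1n\log|\det\cB|+O(\eta)$. The first assertion follows from \eqref{LambdaL}, on letting $n\to\infty$ and then $\eta\to0$.

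\smallskip
\emph{Step 4: the other points of $\F$.} Now $k=1$. Let $(\Sigma,D)$ be a minimizer for $\Lambda_0$ with $\Tr\Sigma=N$. By \eqref{compare} and \eqref{LambdaL},
\begin{equation}\label{L0}
\Lambda_0\le\Lambda(\eta,\Delta)\le\Lambda_0+C\eta,\qquad\Lambda_0=\beta L_n(z)+o(1).
\end{equation}
Proposition~\ref{prop:F} and \eqref{maxent} give $F_n(z)\ge\Lambda_0-o(1)$. It remains to prove the reverse inequality.

Write $\cS(\Sigma)=\diag(d)$, with $d>0$. Suppose that $\Theta=0$ in \eqref{KKT}. Then $\cB\Sigma\cB^*=D\succeq\diag(d)$, so $\cB$ is invertible and $\Sigma\succeq\cB^{-1}\diag(d)(\cB^{-1})^*$. Applying $\cS$ gives $d\ge S(z)d$ entrywise. Then $z$ is exterior, contrary to assumption. So $\Theta\ne0$.

By \eqref{block}, $\cS$ maps every nonzero positive semidefinite operator to a positive definite one. Hence $\cS^*(\Theta)\succ0$, and Step 1 yields
$$D=\cS(\Sigma)\preceq K,\qquad\Sigma^{-1}\succeq K^{-1}\cB^*\cB .$$
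If $\|\Sigma\|\le\sqrt n$, the centered Gaussian with $\Sigma_\xi=\Sigma$ is admissible and has $\cF(\xi)=\Lambda_0$.

Otherwise, a top eigenvector $v$ of $\Sigma$ with $|v|^2=n$ satisfies $|\cB v|^2\le K\sqrt n$. Fix $\eta>0$, take $\Delta=\cS(\Sigma_v)$, and let $(\Sigma',D')$ be a minimizer for $\Lambda(\eta,\Delta)$. Put $\xi=\sqrt\eta\,v+\xi'$, where $\xi'$ is centered Gaussian with $\Sigma_{\xi'}=\Sigma'$. By \eqref{active}, $\cS(\Sigma_\xi)=D'\succeq\eta/K$. Therefore
$$\cF(\xi)=f(\Sigma',D')+\frac{\beta\eta}{2n}\la\cB v,(D')^{-1}\cB v\ra\le\Lambda_0+C\eta+Cn^{-1/2}.$$
Multiplying $\xi$ by a positive scalar does not change $\cF$. Since $\E|\xi|^2\ge\eta n$, the multiple with $\E|\xi|^2=n$ has covariance at most $\eta^{-2}$, so it is admissible.

In both cases Proposition~\ref{prop:F} gives $F_n(z)\le\Lambda_0+C\eta+o(1)$. As $\eta$ is arbitrary, \eqref{L0} completes the proof.
\end{proof}

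\subsection{Proof of Theorem \ref{thm:explicit}}

Let $y_i$ be the rows of $\cB\xi$. Put $M_i=\E y_i^*y_i$ and $D_i=\frac1n\E\xi^*C_i\xi$. Subadditivity of entropy and the Gaussian maximum entropy bound give
\begin{equation}\label{rowbound}
H(\cB\xi\,|\,\gamma_\xi)\ge\frac\beta2\sum_{i=1}^n\Tr\phi\big(D_i^{-1/2}M_iD_i^{-1/2}\big),
\end{equation}
where the traces are those of $k\times k$ matrices.

Suppose that $k=1$, that $W$ has independent entries with variances $s_{ij}$, and that $\cB$ is diagonal with entries of moduli $\alpha_i>0$. We claim that
\begin{equation}\label{diag}
\frac1n\inf_{\xi\ \mathrm{admissible}}H(\cB\xi\,|\,\gamma_\xi)=\frac\beta2\inf_{p>0,\ \sum p_i=n}\ \frac1n\sum_{i=1}^n\phi\Big(\frac{\alpha_i^2p_i}{(Sp)_i}\Big)+O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
The lower bound is \eqref{rowbound} with $p_i=\E|\xi_i|^2$. For the upper bound, take independent standard Gaussians $\zeta_i$ in $\F$. Put $\xi_i=\sqrt{p_i}\,\zeta_i$ if $p_i\le\sqrt n$, and $\xi_i=\sqrt{p_i-1}+\zeta_i$ otherwise. This $\xi$ is admissible. The two sides of \eqref{rowbound} differ by $\frac\beta2\sum_{p_i>\sqrt n}\log p_i\le\sqrt n\log n$, which proves the claim.

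\smallskip
\emph{Proof of} (i). If $\alpha_1>0$, then $\rho(S(z))=\frac1n\sum_j\alpha_j^{-2}$. The function maximized in \eqref{J} is concave, vanishes at $0$, and has slope $1-\rho(S(z))$ there. So $J_n(z)=0$ when $z$ is not exterior, in agreement with Theorem~\ref{thm:rows}.

Let $z$ be exterior. For admissible $\xi$ the law $\gamma_\xi$ is standard Gaussian, so the singular value decomposition of $\cB$ reduces the problem to \eqref{diag} with $(Sp)_i=1$. This convex problem is solved by $p_j=(\alpha_j^2-x)^{-1}$, where $x\in[0,\alpha_1^2)$ is determined by $\sum_jp_j=n$. The minimum equals $x+\frac1n\sum_j\log(1-x/\alpha_j^2)$, and the same $x$ is the maximizer in \eqref{J}.

\smallskip
\emph{Proof of} (ii). Put $\alpha_i=|z-a_i|$, so that $S(z)=S\diag(\alpha_j^{-2})$. If $z$ is not exterior, then $\Phi_n(z)=0$. The assertions then follow from Theorem~\ref{thm:rows} and from the bound $\inf_\C I_n\ge-o(1)$, which is contained in Theorem~\ref{thm:main}.

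Let $z$ be exterior. By the Perron--Frobenius theorem, the vectors $u_i=\alpha_i^2p_i/(Sp)_i$ with $p>0$ are exactly the positive vectors with
\begin{equation}\label{perron}
\rho\big(\diag(u_i/\alpha_i^2)S\big)=1 .
\end{equation}
The infimum of $\frac1n\sum_i\phi(u_i)$ over these vectors is $\Phi_n(z)$. Indeed, replacing $u_i$ by $\max(u_i,1)$ gives a vector feasible in \eqref{Phi} at no greater cost. Conversely, since $z$ is exterior, a feasible vector can be moved along the segment towards $(1,\dots,1)$ until \eqref{perron} holds, again at no greater cost. For $z\in\F$ we conclude by Theorem~\ref{thm:rows} and \eqref{diag}.

Let $\beta=1$ and $z\notin\R$, and let $T\in\R^{2\times2}$ satisfy $Te=ze$ with $0\ne e\in\C^2$. By the bounds in Theorem~\ref{thm:main} it suffices to consider bounded $T$. For a nondegenerate admissible $\xi$ with rows $\xi_i$, put $p_i=\E|\xi_ie|^2>0$. Since $y_i=\xi_i(a_i-T)$,
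$$u_i:=\frac{\alpha_i^2p_i}{(Sp)_i}=\frac{e^*M_ie}{e^*D_ie}.$$
This ratio lies between the two eigenvalues of $D_i^{-1/2}M_iD_i^{-1/2}$. As $\phi$ is convex and nonnegative, \eqref{rowbound} gives $H(\cB\xi\,|\,\gamma_\xi)\ge\frac12\sum_i\phi(u_i)\ge\frac n2\Phi_n(z)$. The point $\bar z$ is also exterior, so Theorem~\ref{thm:rows} finishes the proof.

\smallskip
\emph{Proof of} (iii). The value $\Phi_n(z)$ is nondecreasing in each $|z-a_i|$. So $\Phi_n(z)\ge\Phi_n(t)$ if $\Re z>t$, and also if $A=0$ and $|z|>t$. For $\max_ia_i<t<t'$ put $\vartheta=\max_i(t'-a_i)^2/(t-a_i)^2$. Multiplying a minimizer $u$ for $t$ by $\vartheta$, and using $u_i\le2\phi(u_i)+2$, we get
\begin{equation}\label{cont}
\Phi_n(t)\le\Phi_n(t')\le\Phi_n(t)+2(\vartheta-1)\big(\Phi_n(t)+1\big).
\end{equation}
Hence $\inf_{t'>t}\Phi_n(t')=\Phi_n(t)$, and (iii) follows from (ii) and Theorem~\ref{thm:main}. \qed

\smallskip

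We now verify the formulas of Remark~\ref{rem:ex}. In (a), \eqref{J} converges to the maximum of $x+\log(1-x/t^2)$ over $0\le x\le(t-\theta)^2$, attained at $x=\min\{t^2-1,(t-\theta)^2\}$.

In (b), the Perron eigenvalue depends only on the averages $u_1,u_2$ of $u$ over the two groups. By convexity we may take $u$ constant on each group. With $y=u_1u_2$, condition \eqref{perron} becomes
$$\frac{u_1+u_2}2=\frac{t^4+\kappa y}{(1+\kappa)t^2},\qquad0<y\le t^4 .$$
The cost $\frac12(u_1+u_2)-\frac12\log y-1$ is least at $y=\min\{t^4,(1+\kappa)t^2/(2\kappa)\}$.

\subsection{Proof of Theorem \ref{thm:full}}

For the lower tail we need the logarithmic potential to concentrate faster than exponentially. This holds under \eqref{A} alone.

\begin{proposition}\label{prop:area}
For every disc $\mathbb D\subset\C$ and every $\epsilon>0$,
$$\lim_{n\to\infty}\frac1n\log\P\Big(\area\big\{z\in\mathbb D:|\ell_0(X-z)-nL_n(z)|>\epsilon n\big\}>\epsilon\Big)=-\infty .$$
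\end{proposition}

\begin{proof}
Fix $R>0$, and put $l_0=\lceil4R/\epsilon\rceil$ and $\eta=n^{-1/4}$. For $z\in\mathbb D$ write $\lambda_l^z=\lambda_l(X-z)$.

By \eqref{conc} and \eqref{reg}, outside an event of probability $Ce^{-cn^{11/10}}$, both $\ell_\eta(X-z)$ and $\ell_{2\eta}(X-z)$ equal $nL_n(z)+O(n^{4/5})$. Their difference is
$$\frac12\sum_l\log\Big(1+\frac{3\eta^2}{(\lambda_l^z)^2+\eta^2}\Big).$$
It follows that $O(n^{4/5})$ singular values are at most $\eta$, and that the others contribute $O(n^{4/5})$ to $\ell_\eta-\ell_0$. A singular value $\lambda_l^z\le\eta$ contributes at most $\log(1/\lambda_l^z)$. By \eqref{crowd}, outside an event of probability $ne^{-Rn}$, we have $\log(1/\lambda_l^z)\le C\log n+Rn/l^2$ for all $l$. We use this bound for $l>l_0$. With probability at least $1-2ne^{-Rn}$, we obtain
\begin{equation}\label{onez}
|\ell_0(X-z)-nL_n(z)|\le\epsilon n/2+l_0\log^+(1/\lambda_1^z).
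\end{equation}
By Fubini's theorem and Markov's inequality, the probability that \eqref{onez} fails on a set of area greater than $\epsilon/2$ is at most $e^{-Rn+o(n)}$.

Put $\delta=\epsilon/(2l_0)$ and $\mathcal A=\{z\in\mathbb D:\lambda_1^z\le e^{-\delta n}\}$. Since $R$ is arbitrary, it suffices to show that for every fixed $m$,
\begin{equation}\label{pseudo}
\P\big(\area\mathcal A>\epsilon/2\big)\le e^{-m\delta n+o(n)} .
\end{equation}
From here on, constants may depend on $m$ and $\epsilon$. Let $d_i(z)$ be the distance from the $i$th row of $X-z$ to the span of the other rows. Put $\tau=\sqrt ne^{-\delta n}$ and $\mathcal A_i=\{z\in\mathbb D:d_i(z)\le\tau\}$. The negative second moment identity gives $\mathcal A\subset\bigcup_i\mathcal A_i$.

Fix $i$, and points $z_1,\dots,z_m\in\mathbb D$ at mutual distances at least $1/n$. Write $X=M+bG$ as in Lemma~\ref{lem:sv}, and condition on everything except the $i$th row $g$ of $G$. Let $v_j$ be a unit vector annihilated by the other rows of $X-z_j$. Almost surely $d_i(z_j)=|(X-z_j)v_j|$.

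Suppose that all $z_j$ lie in $\mathcal A_i$ and that $\|X\|\le n$. Let $\pi_j$ be the Lagrange polynomials of degree $m-1$ with $\pi_j(z_l)=\delta_{jl}$. Then
$$\|\pi_j(X)\|\le n^C,\qquad|\pi_j(X)v_l-\delta_{jl}v_l|\le n^C\tau .$$
Applying $\pi_j(X)$ to a linear combination of the $v_l$ shows that the matrix $(v_1,\dots,v_m)$ has smallest singular value at least $n^{-C}$. This last property does not involve $g$. When it holds, the inequalities $d_i(z_j)\le\tau$ force $bg$ to lie within $n^C\tau$ of a complex affine subspace of codimension $m$ that is fixed by the conditioning. By \eqref{dist},
\begin{equation}\label{multi}
\P\big(z_1,\dots,z_m\in\mathcal A_i,\ \|X\|\le n\big)\le n^Ce^{-m\delta n}.
\end{equation}

If $\area\mathcal A>\epsilon/2$, then $\area\mathcal A_i>\epsilon/(2n)$ for some $i$. The $1/n$-separated tuples in $\mathcal A_i^m$ then have measure at least $(\epsilon/(2n)-m\pi/n^2)^m\ge n^{-C}$. Integrate \eqref{multi} over separated tuples, apply Markov's inequality and sum over $i$. Together with \eqref{norm}, this gives \eqref{pseudo}.
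\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
For $t>\max_ia_i$ let $S_t=\diag((t-a_i)^{-2})S$. For $t<t'$ put $\theta=(t+K)^2/(t'+K)^2<1$. Since $a_i\ge-K$, we have $S_{t'}\le\theta S_t$ entrywise. Consequently, for fixed $t$ and large $n$, we have $\rho(S_t)\le1-c$ if $t>t_*$, and $\rho(S_t)\ge1+c$ if $a_*<t<t_*$. Here and below, constants may depend on $t$.

We claim that for $t>a_*$ with $t\ne t_*$, and for every positive vector $u$,
\begin{equation}\label{gap}
\rho\big(\diag(u)S_t\big)=1\quad\Longrightarrow\quad\frac1n\sum_i\phi(u_i)\ge c .
\end{equation}
Let $q$ be the left Perron vector of $S_t$ and $p$ the right Perron vector of $\diag(u)S_t$, both with sum $n$. The entries of $S_t$ lie in $[c/n,C/n]$, so $c\le q_i\le C$ and $(S_tp)_i\le C$. The identity
$$\big(1-\rho(S_t)\big)\la q,p\ra=\sum_iq_i(u_i-1)(S_tp)_i$$
then gives $\frac1n\sum_i|u_i-1|\ge c$. Now \eqref{gap} follows from $\phi(u)\ge\phi(1+|u-1|)$ and Jensen's inequality.

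\smallskip
\emph{The rate function.} By \eqref{cont} and $\Phi_n(t_n)=0$, the function $\Phi$ is finite and continuous on $[t_*,\infty)$. By \eqref{perron} and \eqref{gap}, it is positive on $(t_*,\infty)$. If $u$ is feasible in \eqref{Phi} at $t'$, then $1+\theta(u-1)\ge\theta u$ is feasible at $t$. Convexity of $\phi$ thus gives $\Phi(t)\le\theta\,\Phi(t')$ for $t_*<t<t'$. So $\Phi$ increases strictly to infinity.

\smallskip
\emph{The lower tail.} Put $w_n(z)=L_n(z)-\frac1n\log|\det(A-z)|$. A point with $\Re z>t_*$ is exterior for large $n$, so $w_n(z)\to0$ by Proposition~\ref{prop:L}. A point $x\in(a_*,t_*)$ is not exterior for large $n$. For such $x$, Propositions~\ref{prop:F} and~\ref{prop:L} and \eqref{KL} give
$$\beta w_n(x)=\frac1n\inf_{\xi\ \mathrm{admissible}}H\big((A-x)\xi\,\big|\,\gamma_\xi\big)+o(1).$$
By \eqref{diag} and \eqref{gap}, $\liminf_nw_n(x)>0$.

Fix $t\in(a_*,t_*)$. Suppose that $\P(\max_i\Re\sigma_i\le t)\ge e^{-Rn}$ along a subsequence, for some $R$. Let $\mathbb D=\{|z-t_*|<t_*-t\}$. By \eqref{norm} and Proposition~\ref{prop:area}, along this subsequence there are deterministic matrices $X_n$ of bounded norm, with spectrum in $\{\Re z\le t\}$, such that $\frac1n\ell_0(X_n-z)-L_n(z)\to0$ in measure on $\mathbb D$. The functions
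$$v_n(z)=\frac1n\log\Big|\frac{\det(X_n-z)}{\det(A-z)}\Big|$$
are harmonic and locally uniformly bounded on $\mathbb D$. Along a further subsequence, $v_n$ converges locally uniformly to a harmonic function. By \eqref{Lreg} we may also assume that $w_n$ converges locally uniformly to a continuous function. The two limits agree, because $v_n-w_n\to0$ in measure.

We have obtained a harmonic function on $\mathbb D$ that vanishes for $\Re z>t_*$ and is positive on $(t,t_*)$, which is impossible. Hence
\begin{equation}\label{lower}
\lim_{n\to\infty}\frac1n\log\P\Big(\max_i\Re\sigma_i\le t\Big)=-\infty\qquad(t<t_*).
\end{equation}

\smallskip
\emph{Conclusion.} The upper bound for closed sets follows from \eqref{tail}, \eqref{lower} and the continuity of $\Phi$. The same estimates show that every neighbourhood of $t_*$ has probability tending to one. For $t_*<t<t'$, strict monotonicity and \eqref{tail} show that the interval $(t,t']$ has probability $\exp(-\frac\beta2n\Phi(t)+o(n))$. This gives the lower bound for open sets.

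If $A=0$, the spectral radius satisfies \eqref{tail} by Theorem~\ref{thm:explicit}. It satisfies \eqref{lower} because it dominates $\max_i\Re\sigma_i$. So it obeys the same LDP.
\end{proof}

\end{document}
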